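# Response Geometry and Minimax Rates for Regression on the Sphere

Claude

*Autonomous unpublished manuscript*

We study regression when the predictor lies on the $d$-dimensional sphere and the regression function takes values in a compact Riemannian manifold, with $s\ge2$ covariant derivatives bounded in $L^p$. The loss is integrated squared error, the design density is bounded above and below, and the mean resultant length is bounded below. We prove that all response manifolds have the same minimax exponent if and only if $d(2s/p-1)\le 2s^2$. In the remaining cases we find the best and the worst exponent. Round spheres, and all compact symmetric spaces, keep the Euclidean exponent. The worst exponent, $p/\{d-(s-1)p\}$, is attained by explicit analytic metrics on a torus that are arbitrarily close to the flat one. Estimators that smooth the coordinates with common, response-independent weights and then normalize cannot improve on this worst exponent, even on a round sphere.

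KEY WORDS: Critical dimension; Intrinsic Sobolev space; Linear smoother; Rolling; Rotational equivariance; Symmetric space.

## 1. INTRODUCTION

Directions, axes, rotations and collections of angles are responses that lie on compact manifolds. Since a manifold is nearly linear at small scales, one expects its geometry to affect the constants of nonparametric regression, but not the rates.

Di Marzio, Panzera, and Taylor (2014) developed this view for a spherical predictor and a spherical response. They smooth each Cartesian coordinate separately and normalize the result. Working pointwise, they obtain a rate that involves only the dimension of the predictor, and they find no asymptotic gain from a joint weighted least-squares fit.

Euclidean rates have since been obtained for extrinsic local regression (Lin et al. 2017), for local Fréchet regression (Petersen and Müller 2019; Im and Jeon 2026), and for local geodesic regression (Schötz 2022). Chang and Hu (2026) show, for functional data, that curvature can affect the minimax risk even when the rate is Euclidean. Slower rates are known for Fréchet means when the population criterion is degenerate (Eltzner and Huckemann 2019). Our assumptions exclude that effect.

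The local theories concern functions that move only a bounded distance within a smoothing window. Intrinsic measures of roughness do not guarantee this. The standard example is the $L^2$ norm of the second covariant derivative, which Steinke, Hein, and Schölkopf (2010) use to define splines between manifolds. Convent and Van Schaftingen (2017) showed that the resulting Sobolev spaces can be strictly larger than those defined through coordinates, because they contain maps that run very fast along geodesics.

In this article we determine when the response manifold changes the minimax exponent over these classes. With $s\geq2$ derivatives in $L^p$ and a predictor on $\mathbb S^d$, it does so exactly when

$$d\,(2s/p-1)>2s^2. \tag{1}$$

For two square-integrable derivatives this means $d\ge9$. For two integrable derivatives it means $d\ge3$. The table gives the minimax risk for $s=2$, up to logarithms.

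| Case | Round sphere or flat torus | Worst response manifold |
|---|---|---|
| $p=2$, $d\le8$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| $p=2$, $d\ge9$ | $n^{-4/(d+4)}$ | $n^{-2/(d-2)}$ |
| $p=1$, $d=3$ | $n^{-4/7}$ | $n^{-1/2}$ |

The difference arises on the set where the regression function travels a long way between neighboring design points. On a round sphere it can still be estimated there, because rolling a sphere along a curve does not amplify errors, whatever the speed. On a slightly deformed torus, exponentially small changes of the covariant Hessian can switch on a bump of unit height between design points. To our knowledge, this is the first example in which the response metric alone changes the minimax exponent for a Sobolev ball.

Several of our tools have precedents. Rolling was brought to spherical smoothing by Jupp and Kent (1987); see also Hinkle, Fletcher, and Joshi (2014) and Kim, Dryden, and Le (2018). Local fitting of rotations is due to Di Marzio, Panzera, and Taylor (2019). Multiscale prediction and correction for manifold-valued data appears in Ur Rahman et al. (2005). That a rapid oscillation with a smooth scalar phase has a short description is the idea behind chirplets and wave atoms (Candès 2002; Demanet and Ying 2007). Our penalized criterion follows Barron and Cover (1991), and the level-dependent rounding is in the spirit of Birgé and Massart (2000).

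Section 2 gives the model and the rolling equations, and Section 3 constructs the estimators. Section 4 compares joint and separate estimation for spherical responses. Section 5 treats arbitrary response manifolds and contains the main result, Corollary 5.1. Proofs are collected in the Appendix.

## 2. PRELIMINARIES

### 2.1 Model and Smoothness

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, $d\ge1$, and let $\omega$ be its uniform probability measure. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_p$ for the norm of $L^p(\omega)$.

A *response manifold* is a smooth, compact, connected submanifold $N$ of some $\mathbb S^q$, without boundary and of dimension $k\ge1$, together with a smooth Riemannian metric. The metric need not be the induced one, so every closed connected Riemannian manifold is covered. Its geodesic distance is equivalent to chordal distance. Spherical–spherical regression is the case $N=\mathbb S^q$ with the round metric.

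We observe $n\ge2$ independent copies of $(X,Y)\in\mathbb S^d\times\mathbb S^q$. The density $f$ of $X$ with respect to $\omega$ and the regression function $m:\mathbb S^d\to N$ satisfy

$$E[Y\mid X=x]=\rho(x)m(x),\qquad \rho\ge\rho_0,\qquad f_0\le f\le f_1. \tag{2}$$

Here $0<\rho_0<1$ and $0<f_0\le1\le f_1$ are fixed. The factor $\rho$ is the mean resultant length, which is below one unless there is no noise. Neither $\rho$ nor $f$ is assumed smooth.

All our lower bounds hold in the *Langevin model*. There $f=1$, and $Y$ given $X=x$ has density proportional to $\exp\{\kappa y'm(x)\}$, with $\kappa$ fixed and large enough for (2).

Let $\nabla m$ be the differential of $m$, and let $\nabla^jm$ be its iterated covariant derivatives for the Levi-Civita connections. For an integer $s\ge2$, $p\in[1,\infty]$ and $A\ge1$, put

$$\mathcal W(A):=\{m\in C^\infty(\mathbb S^d,N):\ \|\nabla^jm\|_p\le A,\ j=1,\dots,s\},$$

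$$\mathcal R_n(N,A):=\inf_{\hat m}\ \sup E\|\hat m-m\|_2^2 .$$

The supremum is over all laws satisfying (2) with $m\in\mathcal W(A)$. The *minimax exponent* of $N$ is the limit of $-\log\mathcal R_n/\log n$ for fixed $A$, when this limit exists. Positive constants $c,C$ never depend on $n$ or $A$, whereas $C_A$ may depend on $A$.

Two exponents will occur:

$$a:=\min\Big\{\frac{2s}{2s+d},\frac{sp}{d}\Big\},\qquad
b:=\begin{cases}\dfrac{p}{d-(s-1)p},&d>sp,\\[4pt] 1,&d\le sp.\end{cases} \tag{3}$$

The first is the exponent for bounded real-valued functions. If $d\le sp$, then $b>a$ and (1) fails. If $d>sp$, then $b<sp/d<1$, and the inequality $b<2s/(2s+d)$ rearranges to (1). Hence $b<a$ if and only if (1) holds.

### 2.2 Rolling

Let $\gamma:[0,T]\to\mathbb S^d$ be a piecewise geodesic with unit speed. Carry an orthonormal frame along $\gamma$ by parallel transport, and let $\xi(t)\in\mathbb R^d$ be the components of $\dot\gamma$ in it. Likewise, let $F(t)$ be a parallel orthonormal frame of $N$ along $m\circ\gamma$. If $J_j(t)$ denotes the components of $\nabla^jm$ in these frames, then

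$$\dot J_j=J_{j+1}\xi\quad(1\le j<s),\qquad v:=J_1\xi,\qquad \dot F=\sum_{i=1}^k v_iB_i(F). \tag{4}$$

The $B_i$ are the standard horizontal vector fields on the compact bundle $\mathcal F$ of orthonormal frames. We call $(F,J)$, with $J=(J_1,\dots,J_{s-1})$, the *state* of $m$.

A solution of (4) with $J_s\equiv0$ is called *free*. The base point of its frame is a *rolled polynomial*, which will replace the Taylor polynomial. We measure the distance $\delta$ between frames in a fixed Euclidean embedding of $\mathcal F$.

When $N$ is a compact symmetric space we make a different choice. Let $G$ be the identity component of its isometry group, realized as a group of orthogonal matrices. Take for $\mathcal F$ the $G$-orbit of one frame, and identify it with $G$. Parallel transport preserves this orbit, and the last equation in (4) becomes $\dot F=F\Omega(v)$, where $\Omega$ is a linear map into the Lie algebra of $G$ (Kobayashi and Nomizu 1969, chap. XI). For the round sphere,

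$$G=SO(q+1),\qquad \Omega(v)=\begin{bmatrix}0&-v'\\ v&0\end{bmatrix}.$$

For symmetric $N$, $\delta$ denotes the bi-invariant geodesic distance that $|\cdot|$ induces on $G$. With either choice, the base point is a Lipschitz function of the frame.

**Lemma 2.1.** Let $(F,J)$ be the state of $m$ or a free solution, and let $(\tilde F,\tilde J)$ be a free solution along the same path. Then

$$\int_0^T|v-\tilde v|\le\sum_{j<s}T^j|J_j(0)-\tilde J_j(0)|+\int_0^T(T-t)^{s-1}|J_s(t)|\,dt, \tag{5}$$

$$\delta(F(T),\tilde F(T))\le\Big\{\delta(F(0),\tilde F(0))+C\int_0^T|v-\tilde v|\Big\}\exp\Big(c_N\int_0^T|\tilde v|\Big). \tag{6}$$

The constant $c_N\geq0$ depends only on $N$, and $c_N=0$ if $N$ is symmetric.

*Proof.* See the Appendix. □

## 3. ROLLED POLYNOMIAL ESTIMATORS

### 3.1 A Tree of Paths

Let $\mathcal P_0:=\{\mathbb S^d\}$. For $\ell\ge1$, divide each face of $[-1,1]^{d+1}$ into $2^{(\ell-1)d}$ equal cubes and project them radially. This gives nested partitions $\mathcal P_\ell$ whose cells have diameter at most $C2^{-\ell}$ and measure of order $2^{-\ell d}$. We use the levels $0,\dots,L$, where $L$ is the least integer with $2^{Ld}\ge n$.

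Fix a point $x_Q$ in each cell $Q$. For $Q$ other than the root, fix a shortest geodesic $\gamma_Q$ from the point of its parent to $x_Q$. The path $\gamma_x$ follows these geodesics through the cells containing $x$, and ends with the shortest geodesic $\gamma_x^{\rm end}$ to $x$. After it reaches the point of level $\ell$, its remaining length is at most $C2^{-\ell}$. Frames chosen at the root determine the state of $m$ at every $x_Q$.

For $Q\in\mathcal P_\ell$, $\ell\ge1$, define

$$e_Q:=2^{-\ell(s-1)}\int_{\gamma_Q}|\nabla^sm|,\qquad e(x):=2^{-L(s-1)}\int_{\gamma_x^{\rm end}}|\nabla^sm|.$$

An $L^p$ bound does not control integrals over given curves, so we rotate the tree at random. Let $R$ be uniform on $SO(d+1)$, and compute these quantities for $m\circ R$. Since $Rx$ has law $\omega$ for every $x$, Minkowski's inequality gives, with $\bar p:=\min(p,2)$,

$$E_R\,e_Q^{\bar p}\le C(A2^{-\ell s})^{\bar p},\qquad E_R\,e(x)^{\bar p}\le C(An^{-s/d})^{\bar p}. \tag{7}$$

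### 3.2 Penalized Fitting and Rotational Equivariance

A *dictionary* is a countable family of measurable maps $\psi:\mathbb S^d\to N$, with lengths $\lambda(\psi)$ such that $\sum_\psi e^{-\lambda(\psi)}\le1$. Let $\hat\psi_R$ be the first minimizer, in a fixed enumeration, of

$$-\frac{\rho_0}{4}\sum_{i=1}^nY_i'\psi(R^{-1}X_i)+\lambda(\psi).$$

Let $\hat m(x)$ be a point of $N$ nearest to $E_R\hat\psi_R(R^{-1}x)$, selected by a fixed measurable rule. Invariance of the law of $R$ makes $\hat m$ equivariant under rotations of the predictor.

**Lemma 3.1.** Under (2),

$$E\|\hat m-m\|_2^2\le C\,E_R\inf_\psi\big\{\|\psi-m\circ R\|_2^2+\lambda(\psi)/n\big\}.$$

*Proof.* See the Appendix. □

Our dictionaries consist of rolled polynomials along the paths $\gamma_x$, with corrections at the points $x_Q$. They are specified in the proofs.

## 4. SPHERICAL–SPHERICAL REGRESSION

### 4.1 Joint Estimation

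On a round sphere the rate of Stone (1982) holds in every dimension when $p\ge2$, with the same dependence on the radius as for real responses.

**Theorem 4.1.** Let $N$ be a round sphere or any other compact symmetric space, and let $s>d(1/p-1/2)$. Then, uniformly in $A\ge1$ and $n\ge2$,

$$\mathcal R_n(N,A)\asymp\min\Big\{1,\ \big(A^{d/s}/n\big)^{2s/(2s+d)}\Big\}.$$

The lower bound holds for every response manifold and all $s,p,d$.

*Proof.* See the Appendix. □

The theorem covers projective spaces, rotation groups, Grassmannians and flat tori. It does not require $sp>d$.

### 4.2 Separate Smoothing

Call an estimator *separate* if it has the form

$$\hat m(x)=\frac{\sum_iw_i(x)Y_i}{|\sum_iw_i(x)Y_i|}, \tag{8}$$

with a fixed unit vector as its value when the sum vanishes. The real weights may depend in any measurable way on $x$ and on the design, but not on the responses. This includes the local constant and local linear estimators (16) and (20) of Di Marzio, Panzera, and Taylor (2014), for any kernel and any smoothing parameter chosen without the responses.

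**Theorem 4.2.** Let $N$ be a round sphere. In the Langevin model, the maximal risk over $\mathcal W(A)$ of every separate estimator is at least

(i) $c\,n^{-b}/\log n$, if $d>sp$ and $n$ is large enough;

(ii) $c/\log n$, for all $s,p,d$, if $2\le n\le cA^d$.

*Proof.* See the Appendix. □

**Remark 4.1.** For real responses, linear smoothers are known to be suboptimal when $p<2$ (Donoho and Johnstone 1998). Part (i) shows that on a sphere the estimators (8) lose a power of $n$ already for $s=p=2$, once $d\ge9$. Part (ii) gives a gap on the ordinary sphere when the radius is large. For $d=s=2$ and $n$ close to $cA^2$, the minimax risk has order $n^{-1/3}$, whereas no separate estimator has maximal risk below $c/\log n$.

## 5. SPHERICAL–MANIFOLD REGRESSION

### 5.1 Bounds for Every Response Manifold

When $d>sp$, the Sobolev inequality bounds the speed $|\nabla m|$ in $L^{bd}$. The speed can therefore exceed $n^{1/d}$, the reciprocal of the design spacing, on a set of measure $n^{-b}$. Up to logarithms, giving up that set is the most that geometry can cost.

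**Theorem 5.1.** For every response manifold $N$ and all $s,p,d$,

$$c\,n^{-a}\le\mathcal R_n(N,A)\le C_A(\log n)^2\,(n^{-a}+n^{-b}).$$

If $N$ is symmetric, the term $n^{-b}$ can be omitted. The estimator does not depend on $p$ or $A$.

*Proof.* See the Appendix. □

### 5.2 A Nearly Flat Torus

On the torus $\mathbb T^{2d+1}$, with angles $\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_d,u$, consider

$$g_\tau:=\sum_{i=1}^d(d\alpha_i^2+d\beta_i^2)+\Big(du+\tau\sin u\sum_{i=1}^d\sin\beta_i\,d\alpha_i\Big)^2. \tag{9}$$

These metrics are real analytic, and they converge with all derivatives to the flat metric $g_0$ as $\tau\to0$. Let $N_\tau$ be the torus with metric $g_\tau$, smoothly embedded in any sphere.

**Theorem 5.2.** Fix $\tau\in(0,1]$. For all large enough $n$,

(i) $\mathcal R_n(N_\tau,A)\ge c\,\{n(\log n)^d\}^{-b}$, if $d>sp$;

(ii) $\mathcal R_n(N_\tau,A)\ge c$, for all $s,p,d$, if $n(\log n)^d\le cA^d$.

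Both bounds also hold for noiseless responses. They hold as well for $N=\mathbb S^{2d+2}$ with a suitable smooth, nonround metric.

*Proof.* See the Appendix. □

Since $b<a$ is equivalent to (1), Theorems 5.1 and 5.2 give the following.

**Corollary 5.1.** Fix $s\ge2$, $p\in[1,\infty]$, $d\ge1$ and $A\ge1$.

(i) If $d(2s/p-1)\le2s^2$, every response manifold has minimax exponent $a$.

(ii) If $d(2s/p-1)>2s^2$, then for every response manifold all limit points of $-\log\mathcal R_n/\log n$ lie in $[b,a]$. Compact symmetric spaces, including $N_0$, have exponent $a$. Every $N_\tau$ with $0<\tau\le1$ has exponent $b<a$.

**Remark 5.1.** The exponent is thus not determined by the dimension or the topology of $N$, and it is discontinuous in the metric. We do not determine the exact logarithmic factors. Nor do we find, under (1), the exponent of every individual manifold.

## APPENDIX

*Proof of Lemma 2.1.* Put $D_j:=J_j-\tilde J_j$, so that $D_s=J_s$. By (4), $|D_j(t)|\le|D_j(0)|+\int_0^t|D_{j+1}|$ for $j<s$. Iterating and using $|v-\tilde v|\le|D_1|$ gives (5). If the initial jets agree, the same iteration gives

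$$|D_j(T)|\le T^{s-1-j}\int_0^T|J_s|. \tag{A.1}$$

The fields $B_i$ are bounded and Lipschitz, so

$$|\dot F-\dot{\tilde F}|\le C|v-\tilde v|+c_N|\tilde v|\,|F-\tilde F|.$$

Gronwall's inequality gives (6). In the symmetric case $\Omega(v)$ is skew-symmetric, and

$$\frac{d}{dt}(F\tilde F')=F\,\Omega(v-\tilde v)\,\tilde F'.$$

The curve $F\tilde F'$ in $G$ therefore has length at most $C\int|v-\tilde v|$. Since $\delta(F,\tilde F)=\delta(F\tilde F',I)$, (6) holds with $c_N=0$. □

*Proof of Lemma 3.1.* First take $R=I$, and set $\mu:=\rho_0/4$. For $\psi$ in the dictionary, let

$$Z:=Y'\{m(X)-\psi(X)\},\qquad D_\psi:=E|m(X)-\psi(X)|^2.$$

Because $m$ and $\psi$ take unit values, (2) gives $\rho_0D_\psi/2\le EZ\le D_\psi/2$. Also $EZ^2\le D_\psi$ and $|Z|\le2$. From $e^t\le1+t+t^2$ for $t\le1$ we get $Ee^{-\mu Z}\le e^{-\mu^2D_\psi}$. If $S_\psi$ is the sum of the $n$ sample values of $Z$, it follows that

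$$E\sum_\psi\exp\{n\mu^2D_\psi-\mu S_\psi-\lambda(\psi)\}\le1.$$

The estimator $\hat\psi$ minimizes $\mu S_\psi+\lambda(\psi)$. Keeping only its term and applying Jensen's inequality, we obtain, for every $\psi$,

$$n\mu^2ED_{\hat\psi}\le E\{\mu S_{\hat\psi}+\lambda(\hat\psi)\}\le n\mu D_\psi/2+\lambda(\psi).$$

Moreover $D_\psi\asymp\|\psi-m\|_2^2$. For general $R$, apply this to the data $(R^{-1}X_i,Y_i)$, which satisfy (2) with $m\circ R$. By convexity, the risk of the average over $R$ is at most the average risk. Moving to a nearest point of $N$ at most doubles the pointwise error. □

For the lower bounds, fix a stereographic coordinate $z$ on $\mathbb S^d$; only $|z|\le1$ will be used. Fix also a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to one on $|z|\le1/2$. We use Assouad's method in the following form.

**Lemma A.1.** Let $m_\sigma\in\mathcal W(A)$ for $\sigma\in\{0,1\}^K$, and let $D_1,\dots,D_K$ be disjoint sets. Suppose that changing $\sigma_j$ changes $m_\sigma$ only on $D_j$, and by a squared $L^2$ distance between $c/n$ and $C/n$. Then the minimax risk in the Langevin model is at least $c'K/n$.

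*Proof.* The Kullback–Leibler divergence between Langevin laws with directions $y$ and $\tilde y$ is at most $\kappa|y-\tilde y|^2/2$. So the sample laws $P,\tilde P$ of two neighboring vectors $\sigma$ have bounded divergence. Consequently

$$\int\min(dP,d\tilde P)\ge\tfrac12e^{-{\rm KL}(P,\tilde P)}\ge c$$

(Tsybakov 2009, Lemma 2.6). The two losses of any estimate on $D_j$ sum to at least $c/(2n)$. Average over $\sigma$ and sum over $j$. □

*Proof of Theorem 4.1.* The risk is bounded and nondecreasing in $A$, so we may assume $n\ge A^{d/s}$.

*A Lipschitz representation.* Attach to each cell a coefficient $\theta_Q=(U_Q,\Delta_Q)$, where $U_Q$ is in the Lie algebra of $G$ and $\Delta_Q$ is a jet. Define $m_\theta(x)$ as follows. Start from the state $(I,0)$ and move freely along $\gamma_x$. At each $x_Q$ with $Q\in\mathcal P_\ell$, including the root, make the correction

$$F\mapsto Fe^{U_Q},\qquad J_j\mapsto J_j+2^{\ell j}\Delta_{Q,j}.$$

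Let $m_\theta(x)$ be the final base point.

The jets depend linearly on the $\Delta_Q$ and do not depend on the $U_Q$. By (5) and superposition, the velocities for two arrays $\theta,\tilde\theta$ satisfy

$$\int_{\gamma_x}|v-\tilde v|\le C\sum_{Q\ni x}|\Delta_Q-\tilde\Delta_Q|.$$

The exponential is 1-Lipschitz on skew-symmetric matrices. Bi-invariance therefore gives

$$\delta(Fe^U,\tilde Fe^{\tilde U})\le\delta(F,\tilde F)+|U-\tilde U|.$$

Applying (6) with $c_N=0$ on successive segments, we obtain

$$|m_\theta(x)-m_{\tilde\theta}(x)|\le C\sum_{Q\ni x}|\theta_Q-\tilde\theta_Q|, \tag{A.2}$$

however large the coefficients are.

Now choose $\theta$ so that each correction restores the state of $m\circ R$. Every $F\in G$ equals $e^U$ for some $U$ with $|U|=\delta(F,I)$. Hence (5), (6) and (A.1) allow us to take $|\theta_Q|\le Ce_Q$ away from the root, and they give

$$|m_\theta(x)-m(Rx)|\le C\min\{1,e(x)\}.$$

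At the root, $|\theta_Q|\le C+\sum_{j<s}|\nabla^jm|(Rx_Q)$. By (7), at every level,

$$E_R|\theta_Q|^{\bar p}\le C(A2^{-\ell s})^{\bar p}. \tag{A.3}$$

*Rounding.* Let $\ell_0$ be the largest integer with $2^{\ell_0}\le(A^2n)^{1/(2s+d)}$, and put $\eta:=A2^{-\ell_0s}$. Then $0\le\ell_0\le L$ and

$$\eta^2\asymp2^{\ell_0d}/n\asymp(A^{d/s}/n)^{2s/(2s+d)}.$$

The assumption on $s$ implies $\epsilon:=\bar p(s+d/2)-d>0$. Define

$$\eta_\ell:=\begin{cases}\eta\,2^{\ell-\ell_0},&\ell\le\ell_0,\\ \eta\,2^{(\ell-\ell_0)d/2},&\ell>\ell_0,\end{cases}\qquad t_\ell:=(A2^{-\ell s}/\eta_\ell)^{\bar p}.$$

Thus $t_\ell=2^{(\ell_0-\ell)(s+1)\bar p}$ for $\ell\le\ell_0$, and $t_\ell=2^{-(\ell-\ell_0)(d+\epsilon)}$ for $\ell>\ell_0$.

The dictionary consists of the maps $m_{\tilde\theta}$ whose coordinates at level $\ell$ lie in $\eta_\ell\mathbb Z$. At that level, give the integer $i\ne0$ probability $\min(1,t_\ell)/(8i^2)$, and give zero the remaining mass. Let $\lambda$ be minus the logarithm of the product probability.

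Round each coordinate of $\theta$ toward zero. By (A.3), the resulting integer $i$ satisfies $E_R|i|^{\bar p}\le Ct_\ell$. For $\ell\le\ell_0$, Jensen's inequality bounds its expected contribution to $\lambda$ by $C(1+\ell_0-\ell)$. For $\ell>\ell_0$, that contribution is at most

$$t_\ell+P(i\ne0)\log(8/t_\ell)+2E_R\log^+|i|\le C(\ell-\ell_0)t_\ell.$$

There are $O(2^{\ell d})$ coordinates at level $\ell$, so $E_R\lambda\le C2^{\ell_0d}$.

The mean squared rounding error of a coordinate is at most $C\eta_\ell^2\min(1,t_\ell)$. This is $C\eta^24^{\ell-\ell_0}$ for $\ell\le\ell_0$ and $C\eta^22^{-(\ell-\ell_0)\epsilon}$ for $\ell>\ell_0$. By (A.2) and Minkowski's inequality, $E_R\|m_\theta-m_{\tilde\theta}\|_2^2\le C\eta^2$.

Finally, $\epsilon>0$ implies $s\bar p/d>2s/(2s+d)$, and so (7) gives

$$E_R\min\{1,e(x)^2\}\le C(A^{d/s}/n)^{s\bar p/d}\le C\eta^2.$$

Lemma 3.1 proves the upper bound.

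*Lower bound.* Let $N$ be arbitrary, and let $\Gamma:\mathbb R\to N$ be a unit-speed geodesic. For a real function $\phi$ we have $|\nabla^j(\Gamma\circ\phi)|=|\nabla^j\phi|$. Put $h:=(A^2n)^{-1/(2s+d)}$, so that $Ah^s\le1$. Choose $K\asymp h^{-d}$ disjoint balls of radius $h$ in $\{|z|\le1\}$, with centers $z_j$, and set

$$m_\sigma:=\Gamma\Big(c_0Ah^s\sum_j\sigma_j\chi\{(z-z_j)/h\}\Big).$$

For small $c_0$ these maps lie in $\mathcal W(A)$. Neighbors are at squared distance of order $A^2h^{2s+d}=1/n$. Lemma A.1 gives the bound $ch^{-d}/n$, as required. □

*Proof of Theorem 4.2.* For $V\ge1$ and $1/V\le r\le1$, define $\Psi:\mathbb S^d\to\mathbb R^d$ by $\Psi:=V\chi(z/r)z$, extended by zero. It equals $Vz$ on $|z|\le r/2$, and

$$|\nabla^j\Psi|\le CVr^{1-j}\le CV^j,\qquad \|\nabla^j\Psi\|_p\le CVr^{d/p+1-s}\qquad(1\le j\le s). \tag{A.4}$$

Take $V=n^{1/d}$. Let $\zeta$ be random, with a fixed smooth density supported in the unit ball of $\mathbb R^d$, and let $\sigma\in\{0,1\}$. Put

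$$\phi:=\zeta'\Psi+\pi\sigma\chi(2z/r),\qquad m:=(\cos\phi,\sin\phi,0,\dots,0)'.$$

As $Vr\ge1$, $\phi$ also satisfies (A.4). Hence $m\in\mathcal W(A)$ provided that

$$Vr^{d/p+1-s}\le cA. \tag{A.5}$$

We show that the risk, averaged over $\zeta$ and $\sigma$, is at least $cr^d/\log n$. Part (i) then follows with $r=(c/V)^b$, because $d/p+1-s=1/b$ and $b<1$. Part (ii) follows with $r=1$.

Write $z_i:=z(X_i)$ and $I:=\{i:|z_i|<r/2\}$. Cover the unit ball by $O(n)$ lattice cubes of side $1/V$. Their counts are binomial with bounded means. With probability at least $1/2$, all counts are at most $C\log n$, and then

$$\max_{i\in I}\sum_{l\in I}(1+V|z_i-z_l|)^{-d-1}\le C\log n. \tag{A.6}$$

Condition on such a design, and fix $x$ with $|z(x)|\le r/4$. Split the sum in (8) as $T=T_0+T_1$, where $T_1$ contains the terms with $i\in I$. Changing $\sigma$ reverses $m(x)$ and leaves the law of $(\zeta,T_0)$ unchanged. If all weights in $I$ vanish, the two risks at $x$ therefore sum to 4.

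Otherwise, rescale the weights so that $\sum_Iw_i^2=1$. The characteristic function of $\zeta$ at $y$ is at most $C(1+|y|)^{-d-1}$ in modulus. Using $2|w_iw_l|\le w_i^2+w_l^2$ and (A.6), we get, for either $\sigma$,

$$E|T_1|^2\le1+C\sum_{i,l\in I}|w_iw_l|(1+V|z_i-z_l|)^{-d-1}\le\Lambda^2,\qquad \Lambda^2:=C'\log n.$$

Let $\mathcal E:=\{|T_0|\le10\Lambda\}$. There are two cases.

Suppose $P(\mathcal E)<1/2$. Couple the experiments for $\sigma=0$ and $\sigma=1$ so that they share $(\zeta,T_0)$. With probability at least $1/2-2/25$, we have $|T_0|>10\Lambda$ and $|T_1|\le5\Lambda$ in both. The two estimates are then within angle $\pi/6$ of $T_0$, so they are at distance at most 1 from each other. Their targets are at distance 2. The average risk at $x$ is thus bounded below by a constant.

Suppose $P(\mathcal E)\ge1/2$. Let $y:=(-\sin\phi(x),\cos\phi(x),0,\dots,0)'$, which is orthogonal to $m(x)$. Given $(\zeta,T_0)$, let $S$ be $y'T_1$ minus its conditional mean. The Langevin density is bounded below, so conditionally $ES^2\ge c$ and $ES^4\le C$. Still conditionally, Hölder's inequality gives

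$$E|y'T|\ge\tfrac12E|S|\ge\tfrac12(ES^2)^{3/2}(ES^4)^{-1/2}\ge c.$$

Since $|y'T|\le|T|\,|\hat m(x)-m(x)|$, the Cauchy–Schwarz inequality yields

$$E|\hat m(x)-m(x)|^2\ge\frac{\{E(|y'T|1_{\mathcal E})\}^2}{E(|T|^21_{\mathcal E})}\ge\frac c{\log n}.$$

Integration over $|z(x)|\le r/4$ completes the proof. □

*Proof of Theorem 5.1.* The lower bound $cn^{-2s/(2s+d)}$ is in Theorem 4.1. If $sp<d$, repeat that construction with $h=n^{-1/d}$, height $c_0$, and only $K\asymp n^{1-sp/d}$ balls. Then $\|\nabla^jm_\sigma\|_p^p\le Cc_0^pKh^{d-sp}\le1$ for small $c_0$. Lemma A.1 gives $cn^{-sp/d}$.

*The dictionary.* Put $|J|_\ell:=\sum_{j<s}2^{-\ell j}|J_j|$. Let $B:=n$ if $N$ is symmetric, and $B:=1$ otherwise. The *labels* of level $\ell$ form a $1/n$-net of $\mathcal F\times\{|J|_\ell\le B\}$ for the distance $\delta(F,\tilde F)+|J-\tilde J|_\ell$. At most $n^C$ labels are needed.

An element $\psi$ is specified by a set $\mathcal T$ of cells that contains the root, with a label for each cell. To evaluate $\psi(x)$, take the deepest $Q\in\mathcal T$ containing $x$. Start at $x_Q$ from its label and move freely along the rest of $\gamma_x$. Since there are $O(n)$ cells, the lengths $\lambda(\psi):=C|\mathcal T|\log n$ are admissible for large $C$.

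*Approximation.* Call $Q\in\mathcal P_\ell$ *fast* if the state of $m\circ R$ at $x_Q$ has $|J|_\ell>B$. Let $\nu$ be the number of fast cells. Let $\mathcal T$ consist of the root, all children of fast cells, and all cells with $\omega(Q)e_Q^2>1/n$. Give a fast cell any label, and give every other cell a label nearest to its true state.

Consider the deepest $Q\in\mathcal T$ containing $x$. If $Q$ is fast, it has level $L$. Such points $x$ have total measure at most $C\nu/n$.

If $Q$ is not fast, the exponential factor in (6) is bounded. Indeed, either $c_N=0$, or $B=1$ and comparison with the zero jet in (5) gives $\int|\tilde v|\le C$. Lemma 2.1 then gives

$$|\psi(x)-m(Rx)|\le C\Big\{\frac1n+\sum_{Q'}e_{Q'}+e(x)\Big\}.$$

The sum is over the deeper cells containing $x$, all of which satisfy $\omega(Q')e_{Q'}^2\le1/n$. The error is also at most 2. By the Cauchy–Schwarz inequality over the $L=O(\log n)$ levels,

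$$\|\psi-m\circ R\|_2^2+\frac{\lambda(\psi)}n\le C\log n\Big[\frac{1+\nu}n+\sum_{Q\ne\mathbb S^d}\min\Big\{\omega(Q)e_Q^2,\frac1n\Big\}\Big]+C\int\min(1,e^2)\,d\omega. \tag{A.7}$$

*Expectations.* Note that $a=\min\{2s/(2s+d),s\bar p/d\}$. By (7), the last integral has mean at most $C_An^{-a}$. Also by (7), level $\ell$ contributes to the mean of the sum at most

$$C_A\,n^{-1}2^{\ell d}\min\big\{1,(n2^{-\ell(2s+d)})^{\bar p/2}\big\}.$$

As a function of $2^\ell$, this increases up to $n^{1/(2s+d)}$, where it equals $C_An^{-2s/(2s+d)}$. Beyond that point it is a power function, with value $C_An^{-s\bar p/d}$ at $n^{1/d}$. Each level thus contributes at most $C_An^{-a}$.

It remains to bound $E_R\nu$. In the symmetric case, Markov's inequality shows that a cell is fast with probability at most $C_A/n$, so $E_R\nu\le C_A$.

In the general case, (3) implies

$$\frac j{bd}\ge\frac1p-\frac{s-j}d\qquad(1\le j<s).$$

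The function $|\nabla^im|$ is Lipschitz, and its gradient has norm at most $|\nabla^{i+1}m|$. The scalar Sobolev inequality therefore gives

$$\|\nabla^im\|_{p_1}\le C(\|\nabla^{i+1}m\|_{p_2}+A)$$

whenever $1\le p_2\le p_1<\infty$ and $1/p_2-1/p_1\le1/d$. If $bd/j>p$, apply this $s-j$ times, with equally spaced reciprocal exponents, to get

$$\int|\nabla^jm|^{bd/j}\,d\omega\le C_A.$$

If $bd/j\le p$, the same bound follows from Jensen's inequality.

A fast cell of level $\ell$ has $|\nabla^jm|(Rx_Q)>2^{\ell j}/s$ for some $j<s$. By Markov's inequality this has probability at most $C_A2^{-\ell bd}$. Hence

$$E_R\nu\le C_A\sum_{\ell\le L}2^{\ell d(1-b)}\le C_An^{1-b}\log n.$$

Substitute these bounds in (A.7) and apply Lemma 3.1. □

The next lemma constructs, in $N_\tau$, a bump of unit height whose covariant Hessian is exponentially small in its width.

**Lemma A.2.** Let $0<\tau\le1$ and $W\ge1$. There is a smooth $u_W:\mathbb R^d\to[0,\pi)$, supported in $(-\pi W,\pi W)^d$ and at least $\pi/2$ on $|y|\le W$, with the following property. The map $M:\mathbb R^d\to N_\tau$ given by $(\alpha,\beta,u)=(y,y/W,u_W(y))$ satisfies

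$$|\nabla M|\le C,\qquad|\nabla^jM|\le Ce^{-\tau W/2}\quad(2\le j\le s),$$

where $C$ does not depend on $W$. The same bounds hold with $u_W$ replaced by zero.

*Proof.* The vector fields

$$E_i:=\partial_{\alpha_i}-\tau\sin u\sin\beta_i\,\partial_u,\qquad\partial_{\beta_i},\qquad\partial_u$$

form an orthonormal frame for (9). All their brackets are multiples of $\partial_u$. Put $Z_i:=E_i+W^{-1}\partial_{\beta_i}$. For any field $Z$ of the frame, Koszul's formula reads

$$2\langle\nabla_{Z_i}Z_l,Z\rangle=\langle[Z_i,Z_l],Z\rangle-\langle[Z_l,Z],Z_i\rangle+\langle[Z,Z_i],Z_l\rangle.$$

The last two terms vanish. Hence $\nabla_{Z_i}Z_l=\frac12[Z_i,Z_l]$ is antisymmetric in $(i,l)$, a special case of the submersion formula of O'Neill (1966).

For any function $u(y)$, the map $M(y)=(y,y/W,u(y))$ has

$$\partial_iM=Z_i+\varepsilon_i\partial_u,\qquad\varepsilon_i:=\partial_iu+\tau\sin u\,\sin(y_i/W).$$

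Writing $D_i$ for covariant differentiation along $M$, we find

$$\nabla^2M(\partial_i,\partial_l)=\nabla_{Z_i}Z_l+\varepsilon_i\nabla_{\partial_u}Z_l+D_i(\varepsilon_l\partial_u).$$

The left side is symmetric in $(i,l)$, so symmetrizing removes the first term on the right. After further differentiation, $\nabla^jM$ for $j\ge2$ is a linear combination of the $\varepsilon_i$ and their derivatives of order at most $j-1$. The coefficients are bounded if the derivatives of $u$ up to order $s$ are bounded. It therefore suffices to find such a $u$ for which the $\varepsilon_i$ and their derivatives are $O(e^{-\tau W/2})$.

Both $u=0$ and

$$u^*:=2\arctan e^{S},\qquad S(y):=\tau W\Big\{1-\sum_{i=1}^d\big(1-\cos(y_i/W)\big)\Big\},$$

give $\varepsilon_i=0$, since $\partial_iu^*=\sin u^*\,\partial_iS=-\tau\sin u^*\sin(y_i/W)$.

Let $\chi_1:\mathbb R^d\to[0,1]$ be smooth, supported in $(-\pi,\pi)^d$ and equal to one on $[-2\pi/3,2\pi/3]^d$. Set $u_W(y):=\chi_1(y/W)u^*(y)$. The derivatives of $S$ of each positive order are bounded uniformly in $W$, and hence so are those of $u_W$. For $|y|\le W$ we have $S\ge0$, so $u_W\ge\pi/2$.

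The functions $\varepsilon_i$ vanish unless $y/W$ lies between the two cubes. There some $\cos(y_l/W)$ is at most $-1/2$, so $S\le-\tau W/2$. For $S\le0$, the function $2\arctan e^S$ and each of its derivatives are $O(e^S)$. Thus $u_W$, the $\varepsilon_i$, and their derivatives are $O(e^{-\tau W/2})$ on that region. □

*Proof of Theorem 5.2.* Set

$$h:=n^{-1/d},\qquad W:=4s\tau^{-1}\log n,\qquad V:=2\pi W/h.$$

Then $V^se^{-\tau W/2}=V^sn^{-2s}\to0$. Let $2\sqrt d\,h\le r\le1$, and define $\Psi$ as in (A.4).

Consider the $j\in\mathbb Z^d$ for which the closed cube of side $h$ centered at $hj$ lies in $\{|z|<r/2\}$. Their number is $K\asymp nr^d$. For $\sigma\in\{0,1\}^K$, define $m_\sigma$ by

$$\alpha=\Psi,\qquad\beta=\Psi/W,\qquad u=\sum_j\sigma_ju_W(Vz-2\pi Wj).$$

The $j$th summand is supported inside the $j$th cube, where $\Psi=Vz$. The shift $(\alpha,\beta)\mapsto(\alpha+2\pi Wj,\beta+2\pi j)$ is an isometry of $N_\tau$. So near each point $m_\sigma=M\circ\Psi$, for a map $M$ that satisfies the bounds of Lemma A.2.

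By the chain rule, $\nabla^i(M\circ\Psi)$ is a sum of terms $\nabla^lM(\nabla^{i_1}\Psi,\dots,\nabla^{i_l}\Psi)$ with $i_1+\dots+i_l=i$. By (A.4), the term with $l=1$ is $O(Vr^{1-i})$ and the others are $O(V^ie^{-\tau W/2})$. All of them vanish outside $\{|z|\le r\}$. Therefore

$$\max_{1\le i\le s}\|\nabla^im_\sigma\|_p\le CVr^{d/p+1-s}+o(1),$$

and $m_\sigma\in\mathcal W(A)$ for large $n$ under (A.5).

Changing $\sigma_j$ changes $m_\sigma$ only in one cube, whose measure has order $1/n$. On a fixed fraction of that cube, the angle $u$ changes by an amount in $[\pi/2,\pi)$. Lemma A.1 gives

$$\mathcal R_n(N_\tau,A)\ge cK/n\ge c'r^d.$$

For (i), take $r=(c/V)^b$, which exceeds $2\sqrt d\,h$ for large $n$ because $b<1$. For (ii), take $r=1$.

A given cube contains no design point with probability bounded away from zero. Hence neighboring sample laws have overlap bounded below even without noise, and the proof of Lemma A.1 applies in that case too.

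Finally, $\mathbb T^{2d+1}$ embeds in $\mathbb S^{2d+2}$ as a hypersurface with a neighborhood $\mathbb T^{2d+1}\times(-1,1)$. By a partition of unity, choose a metric on the sphere that equals $g_\tau+dt^2$ near the torus. The torus is then totally geodesic, so the norms $|\nabla^im_\sigma|$ are unchanged and the same bounds follow. □

## REFERENCES

Barron, A. R., and Cover, T. M. (1991), "Minimum Complexity Density Estimation," *IEEE Transactions on Information Theory*, 37, 1034–1054.

Birgé, L., and Massart, P. (2000), "An Adaptive Compression Algorithm in Besov Spaces," *Constructive Approximation*, 16, 1–36.

Candès, E. J. (2002), "Multiscale Chirplets and Near-Optimal Recovery of Chirps," technical report.

Chang, X., and Hu, Q. (2026), "Manifold-Valued Functional Data Analysis: Estimation and Minimax Rates," arXiv:2612.00697.

Convent, A., and Van Schaftingen, J. (2017), "Higher Order Weak Differentiability and Sobolev Spaces Between Manifolds," arXiv:1702.07171.

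Demanet, L., and Ying, L. (2007), "Wave Atoms and Sparsity of Oscillatory Patterns," *Applied and Computational Harmonic Analysis*, 23, 368–387.

Di Marzio, M., Panzera, A., and Taylor, C. C. (2014), "Nonparametric Regression for Spherical Data," *Journal of the American Statistical Association*, 109, 748–763.

——— (2019), "Nonparametric Rotations for Sphere-Sphere Regression," *Journal of the American Statistical Association*, 114, 466–476.

Donoho, D. L., and Johnstone, I. M. (1998), "Minimax Estimation via Wavelet Shrinkage," *The Annals of Statistics*, 26, 879–921.

Eltzner, B., and Huckemann, S. F. (2019), "A Smeary Central Limit Theorem for Manifolds With Application to High-Dimensional Spheres," *The Annals of Statistics*, 47, 3360–3381.

Hinkle, J., Fletcher, P. T., and Joshi, S. (2014), "Intrinsic Polynomials for Regression on Riemannian Manifolds," *Journal of Mathematical Imaging and Vision*, 50, 32–52.

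Im, C. J., and Jeon, J. M. (2026), "Local Fréchet Regression With Riemannian Predictors," arXiv:2607.24293.

Jupp, P. E., and Kent, J. T. (1987), "Fitting Smooth Paths to Spherical Data," *Journal of the Royal Statistical Society*, Series C, 36, 34–46.

Kim, K.-R., Dryden, I. L., and Le, H. (2018), "Smoothing Splines on Riemannian Manifolds, With Applications to 3D Shape Space," arXiv:1801.04978.

Kobayashi, S., and Nomizu, K. (1969), *Foundations of Differential Geometry* (Vol. II), New York: Wiley.

Lin, L., St. Thomas, B., Zhu, H., and Dunson, D. B. (2017), "Extrinsic Local Regression on Manifold-Valued Data," *Journal of the American Statistical Association*, 112, 1261–1273.

O'Neill, B. (1966), "The Fundamental Equations of a Submersion," *Michigan Mathematical Journal*, 13, 459–469.

Petersen, A., and Müller, H.-G. (2019), "Fréchet Regression for Random Objects With Euclidean Predictors," *The Annals of Statistics*, 47, 691–719.

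Schötz, C. (2022), "Nonparametric Regression in Nonstandard Spaces," *Electronic Journal of Statistics*, 16, 4679–4741.

Steinke, F., Hein, M., and Schölkopf, B. (2010), "Nonparametric Regression Between General Riemannian Manifolds," *SIAM Journal on Imaging Sciences*, 3, 527–563.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *The Annals of Statistics*, 10, 1040–1053.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Ur Rahman, I., Drori, I., Stodden, V. C., Donoho, D. L., and Schröder, P. (2005), "Multiscale Representations for Manifold-Valued Data," *Multiscale Modeling and Simulation*, 4, 1201–1232.
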